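# An $\ell_1$ Dichotomy for the Surjectivity of Strongly $\phi$-Accretive Operators on Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Browder's strongly $\phi$-accretive operators include the strongly monotone and the strongly accretive operators on which resolvent methods rest. We determine the separable Banach spaces $X$ on which their surjectivity survives the removal of the Lipschitz assumption. If $X$ contains no isomorphic copy of $\ell_1$, every locally uniformly continuous strongly $\phi$-accretive operator from $X$ into any Banach space is bijective; separability is not needed here. If $X$ is separable and contains $\ell_1$, the locally Lipschitz ones are still bijective. However, for every non-Lipschitz concave modulus of continuity there is a non-surjective one, from $X$ into $X\oplus c_0$ and for a discontinuous $\phi$, which has that modulus on bounded sets. The existence proof uses a random iterative scheme with adaptively chosen step lengths.

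**Keywords:** $\phi$-accretive operator, surjectivity, copy of $\ell_1$, co-resolvent equation, random iteration

**MSC:** 47H06, 47H05, 47J05, 46B03, 47J20

## 1. Introduction

Resolvent methods for variational inequalities depend on surjectivity theorems, since each step inverts a nonlinear operator. For strongly monotone operators on reflexive spaces the required theorem is due to Minty [1] and Browder [2]. For continuous strongly accretive operators it is due to Deimling [3]. Neither theorem needs Lipschitz continuity.

Co-variational inequalities, introduced by Alber and Yao [4], bring the two kinds of operator together. Rizvi, Rahaman and Ali [5] treat them with the $J$-proximal mapping of Ding and Xia [6]. In [5] the letter $J$ stands both for a strongly monotone kernel and for the duality mapping through which accretivity is measured. The algorithm there requires the inversion of an accretive operator, and the paper ends by asking for milder conditions than its Lipschitz assumptions. This suggests a basic question. If accretivity is measured through a general mapping into the dual, is Lipschitz continuity needed for solvability?

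The appropriate class is that of the strongly $\phi$-accretive operators $P\colon X\to Y$, introduced by Browder [7] in 1972. He proved surjectivity when $Y^*$ is uniformly convex and $P$ is locally Lipschitz, and also when the duality mapping of $Y$ is Lipschitz and $P$ is Hölder with exponent greater than $1/2$. Extensions were given by Downing [8], Ray [9], Downing and Ray [10], Park and Park [11], and Pathak and Mishra [12]. The results of this line known to us combine Lipschitz or Hölder-type control of $P$ with a smoothness property of the target $Y$.

We show that the deciding property belongs to the domain. Let $X$ be separable and let $\omega$ be a concave modulus of continuity. Our main result, Theorem 4, is the following.

> All strongly $\phi$-accretive operators on $X$ that have modulus $O(\omega)$ on bounded sets are surjective, whatever the target $Y$ and the admissible mapping $\phi$, if and only if $\omega(t)=O(t)$ as $t\downarrow0$ or $X$ contains no copy of $\ell_1$.

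Section 3 proves the existence statements, with no assumption on $Y$. Section 4 constructs a counterexample on every separable space containing $\ell_1$, derives the characterization, and returns to the implicit step of the algorithm in [5].

## 2. Preliminaries

Throughout, $X$ and $Y$ are nonzero real Banach spaces, and $\langle y,f\rangle$ is the value of a functional $f$ at $y$. We write $B[x,r]$ for a closed ball, and $B_X$, $S_X$ for the closed unit ball and the unit sphere. We say that $X$ *contains* $\ell_1$ if it has a subspace isomorphic to $\ell_1$. The space of finitely supported real sequences is $c_{00}$. A random vector is *simple* if it takes finitely many values, and $\mathbb E$ denotes expectation.

**Definition 1** ([7]) A mapping $\phi\colon X\to Y^*$ is *admissible* if $\phi(X)$ is norm dense in $Y^*$ and
$$\phi(tx)=t\phi(x),\qquad \|\phi(x)\|\le\|x\|,\qquad \forall x\in X,\ t\ge0 .$$
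For admissible $\phi$ and $U\subset X$, an operator $P\colon U\to Y$ is *strongly $\phi$-accretive* with constant $c>0$ if
$$\langle P(x)-P(x'),\phi(x-x')\rangle\ge c\|x-x'\|^2,\qquad \forall x,x'\in U. \tag{1}$$

The normalization $\|\phi(x)\|=\|x\|$ is also customary. Our existence results do not need it, and our counterexample satisfies it.

Inequality (1) has two immediate consequences. First,
$$\|P(x)-P(x')\|\ge c\|x-x'\|. \tag{2}$$
Second, for $h\in S_X$ with $\phi(h)\neq0$ put $f_h=\phi(h)/\|\phi(h)\|$. These functionals are dense in $S_{Y^*}$, and
$$\langle P(x+th)-P(x),f_h\rangle\ge ct\qquad\text{whenever } t>0,\ x,\ x+th\in U. \tag{3}$$

**Definition 2** (i) $P$ is *demicontinuous* if $x_n\to x$ implies $P(x_n)\to P(x)$ weakly.

(ii) $P$ is *locally uniformly continuous* if it is uniformly continuous on some neighbourhood of each point.

(iii) A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes only at $0$. An operator $P\colon X\to Y$ is *$\omega$-continuous* if on each bounded set it satisfies $\|P(x)-P(x')\|\le C\omega(\|x-x'\|)$, with $C$ depending on the set.

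**Remark 1** If $P\colon X\to Y$ is demicontinuous and strongly $\phi$-accretive, then $P(X)$ is closed by (2). Hence, if $P(X)$ is also open, $P$ is a bijection with $(1/c)$-Lipschitz inverse.

We use two known results.

**Proposition 1** ([13]; see also [14]) If $X$ does not contain $\ell_1$, then neither does the Bochner space $L_2(\Omega;X)$, for any probability space $\Omega$.

**Proposition 2** ([15]) Let $u\ge0$ be continuous on a complete metric space $(M,d)$, and let $x_0\in M$ and $\lambda>0$. There is $x\in M$ with $\lambda d(x,x_0)\le u(x_0)$ and $u(x')\ge u(x)-\lambda d(x',x)$ for all $x'\in M$.

Given a strongly $\phi$-accretive $P$ and $y\in Y$, we consider the problem of finding $x$ such that
$$P(x)=y. \tag{4}$$

**Special Cases:**

(I) If $X$ is reflexive, $Y=X^*$ and $\phi$ is the identity, then (4) is a strongly monotone equation.

(II) If $X$ is smooth, $Y=X$ and $\phi$ is the duality mapping, then (4) is a strongly accretive equation. The range of $\phi$ is dense by the Bishop–Phelps theorem.

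(III) If $Y=X$ and $\phi$ is a multiple of a positively homogeneous kernel $J$, then (4) covers the implicit step of the algorithm in [5]; see Corollary 1.

## 3. Random iterative scheme and existence results

A single step in a direction $h$ controls only one functional of the increment of $P$. We will see that a step in a suitable *random* direction controls the whole mean increment. Replacing a convex combination by a random choice is familiar from Maurey's empirical method [16].

**Lemma 1** Let $W\subset Y$ be bounded, and suppose that $\sup_{w\in W}\langle w,f\rangle\ge c$ for all $f$ in a dense subset of $S_{Y^*}$. Then $cB_Y\subset\overline{\operatorname{conv}}\,W$.

**Proof.** Since $W$ is bounded, the supremum is continuous in $f$. The inequality therefore holds on all of $S_{Y^*}$, and no point of $cB_Y$ can be strictly separated from $\overline{\operatorname{conv}}\,W$. □

Let $\mathcal T$ be the tree of nonempty finite sequences $s=(t_1,\dots,t_n)$ of positive rationals with $|s|:=t_1+\dots+t_n\le1$, ordered by extension. We write $s|i=(t_1,\dots,t_i)$ and $|\emptyset|=0$, and call $t_n$ the *weight* of the node $s$. A *branch* is the set of nonempty initial segments of an infinite sequence of positive rationals with sum at most $1$. Let $\Omega=[0,1]^{\mathbb N}$ with product Lebesgue measure.

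**Algorithm 1** Let $P\colon B[x_0,r]\to Y$ be bounded and strongly $\phi$-accretive with constant $c$. Let $\|y-P(x_0)\|\le cr$ and $\varepsilon>0$, and put $\xi_\emptyset=x_0$.

For $s=(t_1,\dots,t_n)\in\mathcal T$, suppose that $\xi=\xi_{s|(n-1)}$ has been defined. It is a simple random vector that depends on the first $n-1$ coordinates and has values in $B[x_0,r(|s|-t_n)]$.

1. For $h\in S_X$ put
$$w(h)=\frac{\mathbb E\,[P(\xi+rt_nh)-P(\xi)]}{rt_n}.$$
2. Choose $h_1,\dots,h_m\in S_X$ and convex coefficients $\alpha_1,\dots,\alpha_m$ such that
$$\Big\|\sum_k\alpha_kw(h_k)-\frac{y-P(x_0)}r\Big\|\le\frac\varepsilon r .$$
3. Let $h_s$ depend only on the $n$-th coordinate and equal $h_k$ with probability $\alpha_k$. Put $\xi_s=\xi+rt_nh_s$.

Step 2 is possible by Lemma 1, because $w$ is bounded and $\langle w(h),f_h\rangle\ge c$ by (3). Since $h_s$ is independent of $\xi$, the step changes $\mathbb EP(\xi)$ by $t_n(y-P(x_0))$, up to an error of at most $\varepsilon t_n$. Hence
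$$\|\mathbb EP(\xi_s)-y\|\le\varepsilon\qquad\text{whenever }|s|=1. \tag{5}$$

It remains to choose $s$ so that $\xi_s$ is concentrated near its mean. Mazur's lemma does not apply directly, because the directions depend on the step lengths already used. We need an adaptive form of it. The proof follows the pattern of Pták's combinatorial lemma [17].

**Lemma 2** Let $Z$ be a Banach space, and let $z\colon\mathcal T\to B_Z$ be weakly null along every branch. For each $\varepsilon>0$ there is $s=(t_1,\dots,t_n)$ with $|s|=1$ and
$$\Big\|\sum_{i=1}^nt_i\,z(s|i)\Big\|\le\varepsilon .$$

**Proof.** Call a family $\mathcal G$ of finite subsets of $\mathcal T$ *negligible* if it has the following property. For all $s\in\mathcal T\cup\{\emptyset\}$, all rational $a\in(0,1-|s|]$ and all $\eta>0$, there is an extension $s'$ of $s$ with $|s'|=|s|+a$ such that, for each $F\in\mathcal G$, the nodes $v\in F$ with $s<v\le s'$ have total weight at most $\eta$. The empty family is negligible. For finite $V\subset\mathcal T$ put
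$$\mathcal G_V=\{F\setminus\{v\}: F\in\mathcal G,\ v\in F\cap V\}.$$

We claim that $\mathcal G$ is negligible if every $\mathcal G_V$ is. Given $s,a,\eta$, choose an integer $m$ with $a/m\le\eta/2$, and extend $s$ in $m$ stages, each of total weight $a/m$. At each stage let $V$ be the set of nodes added in the earlier stages. Choose the new nodes so that every member of $\mathcal G_V$ has weight at most $\eta/(2m)$ on them. A set $F\in\mathcal G$ has weight at most $a/m$ on the first stage that it meets, and at most $\eta/(2m)$ on each later stage. This proves the claim.

Let $\mathcal F$ consist of the finite chains $F\subset\mathcal T$ for which some $z^*\in B_{Z^*}$ satisfies $\langle z(v),z^*\rangle\ge\varepsilon/2$ for all $v\in F$. Suppose that $\mathcal F$ is not negligible. By the claim there are finite sets $V_1,V_2,\dots$ such that none of $\mathcal F_{V_1},(\mathcal F_{V_1})_{V_2},\dots$ is negligible. In particular none is empty. So for every $n$ there are distinct nodes $v_1\in V_1,\dots,v_n\in V_n$ lying in one member of $\mathcal F$.

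By König's lemma there is an infinite sequence of distinct nodes $v_i$, every initial part of which lies in a member of $\mathcal F$. These nodes lie on one branch. By weak* compactness, some $z^*\in B_{Z^*}$ satisfies $\langle z(v_i),z^*\rangle\ge\varepsilon/2$ for all $i$. This contradicts the hypothesis.

Thus $\mathcal F$ is negligible. Apply the definition to the empty sequence, with $a=1$ and $\eta=\varepsilon/2$, and call the resulting extension $s$. For each $z^*\in B_{Z^*}$, the nodes $s|i$ with $\langle z(s|i),z^*\rangle\ge\varepsilon/2$ have total weight at most $\varepsilon/2$. Therefore $\sum_it_i\langle z(s|i),z^*\rangle\le\varepsilon$. □

**Lemma 3** Suppose that $X$ does not contain $\ell_1$. Under the assumptions of Algorithm 1, there is a simple random vector $\xi$ with values in $B[x_0,r]$ such that
$$\|\mathbb EP(\xi)-y\|\le\varepsilon,\qquad \mathbb E\|\xi-\mathbb E\xi\|\le\varepsilon .$$

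**Proof.** Let $Z=L_2(\Omega;X)$ and $z(s)=\frac12(h_s-\mathbb Eh_s)\in B_Z$. Along a branch, these vectors form a sequence $(z_n)$ of independent random vectors with mean zero.

Suppose that $(z_n)$ is not weakly null. After passing to a subsequence, there are $z^*\in B_{Z^*}$ and $\delta>0$ with $\langle z_n,z^*\rangle\ge\delta$ for all $n$. Conditional expectations are contractions on $Z$. So for $(a_n)\in c_{00}$,
$$\Big\|\sum a_nz_n\Big\|\ge\max\Big\{\Big\|\sum_{a_n>0}a_nz_n\Big\|,\Big\|\sum_{a_n<0}a_nz_n\Big\|\Big\}\ge\frac\delta2\sum|a_n| .$$
Then $Z$ contains $\ell_1$, contrary to Proposition 1.

Lemma 2 therefore applies, with $\varepsilon/(2r)$ in place of $\varepsilon$. It gives $s$ with $|s|=1$ for which
$$\xi_s-\mathbb E\xi_s=2r\sum_it_i\,z(s|i)$$
has norm at most $\varepsilon$ in $Z$. By (5), $\xi=\xi_s$ has both properties. □

**Theorem 1** Suppose that $X$ does not contain $\ell_1$. Let $Y$ be any Banach space, $U\subset X$ open, and $P\colon U\to Y$ strongly $\phi$-accretive with constant $c$. Assume one of the following:

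(a) $P$ is locally uniformly continuous;

(b) $P$ is demicontinuous and $\phi$ is uniformly continuous on bounded sets.

Then $P(U)$ is open. If $U=X$, then $P$ is bijective and $P^{-1}$ is $(1/c)$-Lipschitz.

**Proof.** Fix $x_0\in U$. Choose $r>0$ such that $B[x_0,r]\subset U$ and $\|P\|\le M$ on this ball for some $M$. This is possible by demicontinuity and the uniform boundedness principle. In case (a), choose $r$ so that $P$ is also uniformly continuous on the ball.

Let $\|y-P(x_0)\|\le cr$. Take $\xi_n$ from Lemma 3 with $\varepsilon=1/n$, realized as independent random vectors, and put $a_n=\mathbb E\xi_n\in B[x_0,r]$.

In case (a), we have $\mathbb E\|P(\xi_n)-P(a_n)\|\to0$, so $P(a_n)\to y$. By (2), $(a_n)$ is a Cauchy sequence, and its limit solves (4).

In case (b), Jensen's inequality and (1) give
$$\begin{aligned}c\|a_n-a_m\|^2&\le\mathbb E\langle P(\xi_n)-P(\xi_m),\phi(\xi_n-\xi_m)\rangle\\&\le 2r\|\mathbb EP(\xi_n)-\mathbb EP(\xi_m)\|+2M\,\mathbb E\|\phi(\xi_n-\xi_m)-\phi(a_n-a_m)\|.\end{aligned}$$
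Both terms tend to $0$ as $n,m\to\infty$. Thus $a_n$ converges to some $a\in B[x_0,r]$, and $\xi_n\to a$ in probability. For each $f\in Y^*$, the function $\langle P(\cdot),f\rangle$ is bounded and continuous on the ball. Hence
$$\langle y,f\rangle=\lim_n\mathbb E\langle P(\xi_n),f\rangle=\langle P(a),f\rangle,$$
and $P(a)=y$.

In both cases $P(U)\supset B[P(x_0),cr]$. Remark 1 completes the proof. □

The next result shows that Lipschitz operators on separable spaces need no geometric assumption. It uses the smoothing over a Hilbert cube that is standard in the differentiation theory of Lipschitz mappings; see [18, Chapter 6].

**Theorem 2** Let $X$ be separable, $Y$ any Banach space, and $P\colon X\to Y$ locally Lipschitz and strongly $\phi$-accretive. Then $P$ is bijective.

**Proof.** Let $P$ be $K$-Lipschitz on $B[x_0,2r]$, and let $\|y-P(x_0)\|<cr/2$. Fix $\varepsilon\in(0,r)$ with $\|y-P(x_0)\|+K\varepsilon<cr/2$. Let $(z_k)$ be dense in $S_X$, let $\tau_k=\varepsilon2^{-k}$ for $k\ge1$, and let $\vartheta_k$ be independent and uniformly distributed on $[0,1]$. Put
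$$\zeta=\sum_k\tau_k\vartheta_kz_k,\qquad Q(x)=\mathbb EP(x+\zeta)\quad(x\in B[x_0,r]).$$
Then $Q$ is $K$-Lipschitz, satisfies (3), and differs from $P$ by at most $K\varepsilon$.

Write $\zeta_k=\zeta-\tau_k\vartheta_kz_k$. Integration in $\vartheta_k$ shows that at interior points $Q$ has the derivative
$$\partial_kQ(x)=\tau_k^{-1}\,\mathbb E\,[P(x+\zeta_k+\tau_kz_k)-P(x+\zeta_k)]$$
along $z_k$. This is continuous in $x$. So the derivative along a finite combination $\sum\alpha_kz_k$ exists and equals $\sum\alpha_k\partial_kQ(x)$. Moreover, $\|\partial_kQ(x)\|\le K$, and (3) gives
$$\langle\partial_kQ(x),f_h\rangle\ge c-K\|h-z_k\|.$$
By Lemma 1, the closed convex hull of the vectors $\partial_kQ(x)$ contains $cB_Y$.

Apply Proposition 2 to $u=\|Q-y\|$ on $B[x_0,r]$, with $\lambda=c/2$. The resulting point $x$ is interior, since $u(x_0)<cr/2$. Suppose that $u(x)>0$. Choose a convex combination $h$ of the $z_k$ along which the derivative of $Q$ is within $c/4$ of $c(y-Q(x))/u(x)$. Then
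$$u(x+th)\le u(x)-\tfrac34ct+o(t)\qquad\text{as }t\downarrow0,$$
which contradicts the choice of $x$. So $Q(x)=y$ and $\|P(x)-y\|\le K\varepsilon$.

Since $\varepsilon$ can be arbitrarily small and $P(X)$ is closed, $y\in P(X)$. Thus $P(X)$ is open, and Remark 1 applies. □

## 4. Spaces containing $\ell_1$ and the characterization

We now show that on a separable space containing $\ell_1$, Theorem 2 admits no weakening of the modulus. We give $X\oplus c_0$ the maximum norm, so that its dual is $X^*\oplus\ell_1$ with the sum norm.

**Theorem 3** Let $X$ be separable and contain $\ell_1$. Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There are an $\omega$-continuous mapping $N\colon X\to c_0$ and an admissible $\phi\colon X\to(X\oplus c_0)^*$, with $\|\phi(x)\|=\|x\|$, such that
$$P(x)=(x,N(x))$$
is strongly $\phi$-accretive. The range of $P$ is a graph over $X$, so $P$ is not surjective.

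The first component of $P$ supplies a functional satisfying (3) for each direction. The difficulty is to supply a direction for each functional in a dense set. We will make each finite combination of the coordinates of $N$ increase, on a large ball and up to a small error, along many directions whose average is prescribed. A new coordinate of small amplitude will then remove the error. The basic functions are given by a penalized version of McShane's extension formula [19].

**Proof.** Choose $e_j\in X$ and $\kappa\in(0,1]$ such that
$$\kappa\|s\|_1\le\Big\|\sum_js_je_j\Big\|\le\|s\|_1,\qquad\forall s\in c_{00}.$$
Put $\theta=\kappa/4$ and $L=1/\theta$. Denote the unit vectors of $c_{00}\subset\ell_1$ by $u_j$.

Fix a sequence $(h_n,g_n)$ in $B_X\times c_{00}$ that has every point of $B_X\times\ell_1$ as a cluster point and satisfies $\operatorname{supp}g_n\subset\{1,\dots,n-1\}$. Fix also a dense sequence $(p_l)$ in $X$ with $p_1=0$ and $\|p_l\|\le l$.

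*Step 1: a formal recursion.* We construct a partition of $\mathbb N$ into consecutive nonempty finite intervals $I_1,I_2,\dots$. We write $n(j)=n$ for $j\in I_n$, so that $n(j)\le j$.

Call a finite set *thin* if it has at most one point in each interval. Let $V_n$ be the real vector space whose basis consists of formal symbols $[i,A]$, where $A\subset I_1\cup\dots\cup I_n$ is thin and $i\in A$. Let $V_0=\{0\}$. For $j\in I_n$, define a linear map $T_j\colon V_{n-1}\to V_n$ by $T_j[i,A]=[i,A\cup\{j\}]$.

Suppose that $I_1,\dots,I_{n-1}$ have been chosen, together with elements $v_i\in V_{n-1}$ for all $i$ in these intervals. Put
$$b_n=\sum_ig_n(i)\,v_i\in V_{n-1},$$
and let $\beta_n$ be $1$ plus the sum of the absolute values of the coefficients of $b_n$. Choose in turn $\tau_n>0$, $\delta_n>0$ and $q_n\in\mathbb N$ such that
$$4Ln\beta_nt\le\omega(t)\ \ (0\le t\le\tau_n),\qquad 2n\beta_n\delta_n\le\min\{1/n,\ \omega(\tau_n)\},\qquad q_n\delta_n>4Ln+1. \tag{6}$$
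Let $I_n$ be the next interval of length $4(q_n+1)$, and define
$$v_j=[j,\{j\}]+n\,(T_jb_n-b_n),\qquad j\in I_n. \tag{7}$$

*Step 2: the directions.* For $j\in I_n$ put
$$d_j=\theta h_n+e_j-\frac1{|I_n|}\sum_{i\in I_n}e_i .$$
Then $\|d_j\|<3$, and the average of the $d_j$ over $I_n$ is $\theta h_n$. Write $Ds=\sum_js_jd_j$ for $s\in c_{00}$, and let
$$\Sigma=\{s\in c_{00}:|\operatorname{supp}s\cap I_n|\le q_n+1\text{ for all }n\}.$$
We claim that
$$\|s-s'\|_1\le L\|Ds-Ds'\|,\qquad\forall s,s'\in\Sigma. \tag{8}$$
Indeed, $w=s-s'$ is supported on at most half of each $I_n$. If $\bar w_n$ is its average over $I_n$, then
$$\sum_{j\in I_n\cap\operatorname{supp}w}|w_j-\bar w_n|\ge\sum_{j\in I_n}|w_j|-\frac{|I_n|}2|\bar w_n|\ge\frac12\sum_{j\in I_n}|w_j| .$$
Hence $\|Dw\|\ge(\kappa/2-\theta)\|w\|_1=\theta\|w\|_1$, which is (8).

*Step 3: the basic functions.* For $i\in\mathbb N$, define a sequence $\sigma^i$ by
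$$\sigma^i_i=1,\qquad\sigma^i_j=\operatorname{sgn}g_{n(j)}(i)\quad(j\ne i),$$
where $\operatorname{sgn}0=0$. By the support condition on $g_n$, we have $\sigma^i_j=0$ for $j<i$.

For each $r\in\mathbb N$ and $k,l\le r$, choose $s^{r,k,l}\in\Sigma$ with
$$\|p_k-p_l-Ds^{r,k,l}\|\le\operatorname{dist}(p_k-p_l,D\Sigma)+1/r, \tag{9}$$
taking $s^{1,1,1}=0$. Let $r(i)$ be the largest $r\le n(i)$ such that all $s^{r,k,l}$ with $k,l\le r$ are supported in $\{1,\dots,i-1\}$. Then $r(i)\to\infty$.

For a thin set $A$ put
$$\Sigma_A=\{s\in c_{00}:|(\operatorname{supp}s\setminus A)\cap I_n|\le q_n\text{ for all }n\}\subset\Sigma,\qquad \pi_A(s)=\sum_{j\in\operatorname{supp}s\setminus A}\delta_{n(j)} .$$
For $i\in A$ define
$$G_{i,A}(x)=\sup_{s\in\Sigma_A,\ l\le r(i)}\Big\{\sum_j\sigma^i_js_j-\pi_A(s)-2L\|x-p_l-Ds\|\Big\}. \tag{10}$$
By (8) with $s'=0$, the expression in braces is at most
$$L(\|x\|+r(i))-\pi_A(s). \tag{11}$$
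The choice $s=0$, $l=1$ shows that $G_{i,A}(x)\ge-2L\|x\|$. Thus $G_{i,A}$ is finite and $2L$-Lipschitz. It has three further properties.

(i) *If $j\in A$, then $G_{i,A}(x+td_j)=G_{i,A}(x)+t\sigma^i_j$ for all $x\in X$ and $t\in\mathbb R$.*

This holds because the substitution $s\mapsto s+tu_j$ preserves $\Sigma_A$ and $\pi_A$.

(ii) *If $A\subset I_1\cup\dots\cup I_{n-1}$, $j\in I_n$ and $\|x\|\le n$, then*
$$0\le G_{i,A\cup\{j\}}(x)-G_{i,A}(x)\le\delta_n .$$

The first inequality follows from $\Sigma_A\subset\Sigma_{A\cup\{j\}}$ and $\pi_{A\cup\{j\}}\le\pi_A$. For the second, let $(s,l)$ come within $1$ of the supremum defining $G_{i,A\cup\{j\}}(x)$. Since $r(i)\le n$, the bounds (11) and (6) give
$$\pi_{A\cup\{j\}}(s)\le4Ln+1<q_n\delta_n .$$
So $s$ has fewer than $q_n$ nonzero entries in $I_n\setminus\{j\}$. Therefore $s\in\Sigma_A$, and $\pi_A(s)\le\pi_{A\cup\{j\}}(s)+\delta_n$. Taking the supremum over such $(s,l)$ proves (ii).

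(iii) *$G_{i,\{i\}}(x)\to0$ as $i\to\infty$, for every $x\in X$.*

Let $r=r(i)$, $k,l\le r$ and $s\in\Sigma$. The supports of $\sigma^i$ and $s^{r,k,l}$ are disjoint. Hence (8) and (9) give
$$\sum_j\sigma^i_js_j\le\|s-s^{r,k,l}\|_1\le2L\|p_k-p_l-Ds\|+L/r .$$
It follows that $0\le G_{i,\{i\}}(p_k)\le L/r(i)$ for $k\le r(i)$, where the lower bound comes from $s=0$, $l=k$. Since the functions are $2L$-Lipschitz and $(p_k)$ is dense, (iii) follows.

*Step 4: the mapping $N$.* Replace each symbol $[i,A]$ in $v_j$ by the function $G_{i,A}$, and call the result $N_j$. Each $N_j$ is Lipschitz on $X$.

Let $j\in I_n$. By (7) and (ii), the function $R_j=N_j-G_{j,\{j\}}$ is $4Ln\beta_n$-Lipschitz and satisfies $|R_j|\le n\beta_n\delta_n$ on $B[0,n]$. By (6), for $x,x'\in B[0,n]$,
$$|R_j(x)|\le1/n,\qquad |R_j(x)-R_j(x')|\le\min\{4Ln\beta_n\|x-x'\|,\ \omega(\tau_n)\}\le\omega(\|x-x'\|).$$
Together with (iii), the first estimate shows that $N(x)=(N_j(x))_j$ belongs to $c_0$.

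On a fixed ball, the second estimate applies to all but finitely many $j$, and the remaining coordinates are Lipschitz. By concavity, $t\le C\omega(t)$ on each bounded interval. Thus $N$ is $\omega$-continuous.

Next, for $j\in I_n$ put $\tilde g_j=g_n+u_j/n\in\ell_1$. By (7),
$$\sum_i\tilde g_j(i)\,v_i=T_jb_n+\tfrac1n[j,\{j\}] .$$
Every symbol $[i,A]$ on the right has $j\in A$. By (i), the function $\langle N(\cdot),\tilde g_j\rangle$ is therefore affine along $d_j$. Its slope is $\Lambda_j\big(\sum_i\tilde g_j(i)v_i\big)$, where $\Lambda_j$ is the linear form defined by $\Lambda_j[i,A]=\sigma^i_j$.

This form is unchanged by the maps $T_k$, so (7) gives $\Lambda_j(v_i)=\sigma^i_j$. The slope is thus
$$\sum_i\tilde g_j(i)\sigma^i_j=\|g_n\|_1+1/n=\|\tilde g_j\|_1 .$$
We have proved that
$$\langle N(x+td_j)-N(x),\tilde g_j\rangle=t\|\tilde g_j\|_1,\qquad\forall x\in X,\ t\in\mathbb R. \tag{12}$$

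*Step 5: the mapping $\phi$.* Let $Y=X\oplus c_0$ and
$$\mathcal D=\{(x^*,\tilde g_j)\in Y^*: j\in\mathbb N,\ \langle d_j,x^*\rangle\ge\theta\|x^*\|/2\}.$$
This set is dense in $Y^*$. Indeed, given $(x^*,g)\in Y^*$, there are arbitrarily large $n$ for which $g_n$ is as close to $g$ as we wish and $\langle h_n,x^*\rangle\ge\|x^*\|/2$. The $d_j$ with $j\in I_n$ average to $\theta h_n$, so one of them satisfies $\langle d_j,x^*\rangle\ge\theta\|x^*\|/2$. Also $\|\tilde g_j-g_n\|_1=1/n$.

For $f=(x^*,\tilde g_j)\in\mathcal D$, identity (12) gives
$$\langle P(x+td_j)-P(x),f\rangle\ge\tfrac\theta2\,t\|f\|,\qquad\forall x\in X,\ t\ge0 .$$
The function $\langle P(\cdot),f\rangle$ is Lipschitz on $X$, because $\tilde g_j$ is finitely supported. So the same inequality holds, with $\theta/3$ in place of $\theta/2$, for all directions in a neighbourhood of $d_j$.

Put $c=\theta/9$ and $\mathcal D_1=\{f/\|f\|:f\in\mathcal D\}$. Since $\|d_j\|<3$, for each $f\in\mathcal D_1$ the set
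$$H(f)=\{h\in S_X:\langle P(x+th)-P(x),f\rangle\ge ct\text{ for all }x\in X,\ t\ge0\}$$
contains a nonempty relatively open subset of $S_X$. It therefore has the cardinality of the continuum. As $Y$ is separable, $\mathcal D_1$ has at most that cardinality. By transfinite recursion we can choose pairwise distinct vectors $h(f)\in H(f)$, for $f\in\mathcal D_1$.

Define $\phi(h(f))=f$. For every other $h\in S_X$, put $\phi(h)=(x_h^*,0)$, where $\|x_h^*\|=\langle h,x_h^*\rangle=1$. Extend $\phi$ by positive homogeneity. Then $\|\phi(x)\|=\|x\|$, and $\phi(X)\supset\mathcal D$ is dense. Finally,
$$\langle P(x+th)-P(x),\phi(h)\rangle\ge ct,\qquad\forall x\in X,\ h\in S_X,\ t\ge0,$$
which is (1). □

**Remark 2** The mapping $\phi$ in Theorem 3 is necessarily discontinuous, since $X$ is separable and $(X\oplus c_0)^*$ is not.

We can now state the main result.

**Theorem 4** Let $X$ be a separable Banach space and $\omega$ a modulus. The following are equivalent:

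(i) for every Banach space $Y$ and every admissible $\phi\colon X\to Y^*$, every $\omega$-continuous strongly $\phi$-accretive operator $P\colon X\to Y$ is surjective;

(ii) $\omega(t)=O(t)$ as $t\downarrow0$, or $X$ does not contain $\ell_1$.

In particular, all locally uniformly continuous strongly $\phi$-accretive operators on $X$ are surjective if and only if $X$ does not contain $\ell_1$.

**Proof.** Theorems 1(a) and 2 show that (ii) implies (i). Suppose that (ii) fails. Then $X$ contains $\ell_1$, and $\omega(t)/t\to\infty$ as $t\downarrow0$ by concavity. Theorem 3 shows that (i) fails. The last assertion follows from Theorems 1(a) and 3. □

**Example 1** Let $\omega(t)=t\log(e/t)$ for $0<t\le1$, and $\omega(t)=1$ for $t\ge1$. By Theorem 3, each of $\ell_1$, $L_1[0,1]$ and $C[0,1]$ carries a non-surjective strongly $\phi$-accretive operator that is Hölder of every order less than $1$ on bounded sets.

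By Theorem 1, there is no such operator on a reflexive space, on $c_0$, or on the James tree space [20]. The last space has nonseparable dual, so the dividing line is neither reflexivity nor the existence of a Fréchet smooth norm.

Finally, consider the implicit step (8) of Algorithm 1 in [5]. Let $X$ be reflexive, and let $J\colon X\to X^*$ be positively homogeneous, $\lambda$-Lipschitz and $\alpha$-strongly monotone. For each $x\in X$, let $\psi(\cdot,x)$ be proper, lower semicontinuous and subdifferentiable. For fixed $\rho>0$, the $J$-proximal mapping
$$\mathcal R_x=(J+\rho\,\partial\psi(\cdot,x))^{-1}\colon X^*\to X$$
is well defined and $(1/\alpha)$-Lipschitz [6].

**Corollary 1** In this setting, suppose that $\|\mathcal R_x(z)-\mathcal R_{x'}(z)\|\le\mu\|x-x'\|$ for all $x,x'\in X$ and $z\in X^*$. Let $g\colon X\to X$ be demicontinuous, with
$$\langle g(x)-g(x'),J(x-x')\rangle\ge\gamma\|x-x'\|^2,\qquad\gamma>\lambda\mu .$$
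Then for each $z\in X^*$ the equation $g(x)=\mathcal R_x(z)$ has a unique solution $x(z)$, and
$$\|x(z)-x(z')\|\le\frac{\lambda}{\alpha(\gamma-\lambda\mu)}\|z-z'\| .$$

**Proof.** The mapping $\phi=J/\lambda$ is Lipschitz, and it is onto by [1, 2]. Hence it is admissible. The operator $P_z(x)=g(x)-\mathcal R_x(z)$ is demicontinuous and strongly $\phi$-accretive with constant $c=\gamma/\lambda-\mu$. By Theorem 1(b) it has a unique zero. With $x'=x(z')$, inequality (2) gives
$$c\|x(z)-x'\|\le\|P_z(x')\|=\|\mathcal R_{x'}(z')-\mathcal R_{x'}(z)\|\le\|z-z'\|/\alpha .$$
□

## 5. Conclusion and future recommendations

For strongly $\phi$-accretive operators on separable spaces, we have determined exactly which moduli of continuity on bounded sets force surjectivity. If the domain does not contain $\ell_1$, every modulus does. If it contains $\ell_1$, only the Lipschitz moduli do. The existence results require no smoothness of the target space.

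Two questions are not settled here. The first is whether mere continuity of $P$ suffices on spaces not containing $\ell_1$ when $\phi$ is arbitrary. Theorem 1 needs either local uniform continuity of $P$ or uniform continuity of $\phi$ on bounded sets. The second is whether Theorem 2 extends to nonseparable spaces that contain $\ell_1$.
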